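\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Real}{Re}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Critical Growth Exponent for Bayesian Sieves\\
with Dependent Data and Misspecified Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shalizi proposed conditions for Bayesian updating to converge when the data are
dependent and every hypothesis is wrong. They involve the unknown source, and he
doubted that conditions on the prior alone could replace them. I determine how far
they can, for stationary ergodic sources on a finite alphabet and Markov hypotheses
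with transition probabilities bounded below. The answer depends on the limit
$\alpha_\infty\in[0,1/4]$ of the strong mixing coefficients, which need not be zero.
Give hypothesis $j$ order at most $k_j$ and prior weight proportional to
$\exp\{-k_jj^{\gamma}\}$. If $\alpha_\infty\le a<1/4$ and $\gamma>20/\log(1/4a)$, the
posterior converges almost surely, with Shalizi's exponential rates. When the orders
grow regularly and faster than $j$, binary counterexamples show that this threshold
is optimal up to a universal constant for every $a\in(0,1/4)$, and that no weights
work for all sources with $\alpha_\infty\le1/4$. The positive half rests on a uniform
strong law, valid on any state space: the time-$t$ averages of the first $t^\kappa$
members of a uniformly bounded sequence of functions of one observation converge
uniformly if $\kappa<\max\{1-4a,\frac1{20}\log(1/4a)\}$. This exponent is also
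optimal up to a universal constant.
\end{abstract}

\section{Introduction}

Suppose that we observe a process with law $P$, and update a prior $\Pi_0$ over a
family $\Theta$ of hypotheses which need not contain $P$. The most we can ask of the
posterior $\Pi_t$ is that it move to where the Kullback-Leibler divergence rate
$h(\theta)$ is smallest. Can we make sure of this when we choose the prior, knowing
next to nothing about $P$? If so, how quickly may the prior let new hypotheses into
the competition?

For independent data, concentration on the divergence minimizers goes back to Berk
\cite{Berk}, and the non-parametric theory to Kleijn and van der Vaart \cite{KV}.
Gr\"unwald and Langford \cite{GL} showed that it can fail for a countable prior with
polynomial tails. Shalizi \cite{Shalizi} took up dependent data. He used a sieve
$G_t$, carrying all but an exponentially small part of the prior, which must grow
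slowly enough for the likelihood on $G_t$ to have settled down by time $t$ (his
Assumption 6). What counts as slowly enough depends on $P$. He remarked that
conditions on the prior alone seemed unable to guarantee convergence, and asked for a
more primitive form of capacity control.

Later work assumes regular models or keeps conditions on the source. McGoff,
Mukherjee and Nobel \cite{MMN} allow any ergodic source, for compact, continuously
parametrized families of Gibbs measures. Mildner \cite{Mildner} treats arbitrary
hypothesis spaces, under conditions on the fluctuations of the loss along the sieve.
He also reports errors in the proofs of Theorems 2--6 of \cite{Shalizi}, and gives a
counterexample to the last of them. None of those theorems is used here.

Behind the question is a uniform law of large numbers for a growing class of
functions. Uniform laws carry over from independent to absolutely regular data with no
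assumption on the mixing rate \cite{ND}. They hold for all ergodic data if the class
has finite VC dimension \cite{AN}, but ergodicity alone gives no safe rate at which
block lengths may grow \cite[ch.~III]{Shields}. Under Rosenblatt's strong mixing
condition, the bounds I know for growing classes use a rate of decay for the
coefficients $\alpha(g)$; see \cite{AP} and, most recently, \cite{DKMW}.

This paper does not require the coefficients to decay at all. Every process has
$\alpha(g)\le1/4$, and I assume only that the inequality is strict at one lag. This is
already enough for a uniform strong law over polynomially many bounded functions, with
an exponent of order $\log(1/4\alpha_\infty)$, where $\alpha_\infty=\lim\alpha(g)$
(Theorem \ref{thm:law}). For Markov hypotheses on a finite alphabet, with transition
probabilities bounded below, posterior convergence then follows from conditions on the
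prior (Theorems \ref{thm:sieve} and \ref{thm:countable}). Theorem \ref{thm:lower} is
the matching lower bound, for countable priors whose orders grow regularly and faster
than the index. In that setting we get necessary and sufficient conditions on the
prior weights (Corollary \ref{cor:iff}). Shalizi's doubt is thus justified for the
class of all ergodic sources, however slowly the sieve grows, and ceases to be so once
we exclude the single value $\alpha_\infty=1/4$.

The main step is to show that too many long-lived fluctuations would give the past and
the future a pair of highly correlated bits. Several classical devices enter. The bits
come from random hyperplanes, as in \cite{GW}, and the resulting constant
$\sin(2\pi a)$ is the one familiar from Gaussian processes \cite{KR}. The test
function in Lemma \ref{lem:small} is the Helson-Szeg\H{o} one \cite{HS}, and Lemma
\ref{lem:pack} is a Carleson packing estimate. The lower bound near $1/4$ adapts the
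rotation argument of Kindler and O'Donnell \cite{KO}, using a walk with momentum like
that of \cite{DHN}.

\section{Preliminaries and Notation}

Let $X=(X_t)_{t\in\mathbb Z}$ be stationary with law $P$, and let $\tau$ be the shift.
For $\sigma$-fields $\mathcal A$ and $\mathcal B$,
\[
\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|P(A\cap B)-P(A)P(B)|
=\tfrac14\sup\Cov(\phi,\chi),
\]
the last supremum being over $\pm1$-valued $\phi$ and $\chi$, measurable with respect
to $\mathcal A$ and $\mathcal B$. With $\rho$ denoting maximal correlation,
$\alpha\le\rho/4\le1/4$. The coefficients
$\alpha(g)=\alpha(\sigma(X_t,t\le0),\sigma(X_t,t\ge g))$ decrease to a limit
$\alpha_\infty$, and $X$ is \emph{strongly mixing} if $\alpha_\infty=0$. Logarithms
are natural, and $\log(1/4a)$ means $-\log(4a)$. I use three standard facts; for the
first two see \cite{Bradley}.

\begin{itemize}
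\item[(F1)] If the $\sigma$-fields $\mathcal A_i\vee\mathcal B_i$ are independent, then
$\alpha(\bigvee\mathcal A_i,\bigvee\mathcal B_i)\le\sum\alpha(\mathcal A_i,\mathcal B_i)$
and $\rho(\bigvee\mathcal A_i,\bigvee\mathcal B_i)=\sup\rho(\mathcal A_i,\mathcal B_i)$.
In particular, adding independent randomness to either side changes neither
coefficient.
\item[(F2)] A stationary, irreducible, aperiodic Markov chain on a countable set is
strongly mixing.
\item[(F3)] If $X$ is ergodic, the functions $\phi_n$ of $X$ are bounded in $L^2$, and
$\|\phi_n\circ\tau-\phi_n\|_2\to0$, then $\Cov(\phi_n,\chi)\to0$ for every
$\chi\in L^2$. (This is clear for $\chi=\chi'\circ\tau-\chi'$, and such functions are
dense among those of mean zero.)
\end{itemize}

A function $f$ has \emph{memory} $k\ge1$ if it is a measurable function of $k+1$
consecutive observations. Write $f(x)=f(X_x,\ldots,X_{x+k})$ and
$A_tf=t^{-1}\sum_{x=1}^tf(x)$.

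As in \cite{Shalizi}, $f_\theta$ is the likelihood of $\theta$, $h(A)$ is the
$\Pi_0$-essential infimum of $h$ over $A$, and $J(A)=h(A)-h(\Theta)$. The posterior
\emph{converges} if $\Pi_t(h>h(\Theta)+\epsilon)\to0$ a.s.\ for every $\epsilon>0$.
The positive results give more: almost surely,
\begin{equation}\label{eq:ldp}
\lim_{t\to\infty}t^{-1}\log\Pi_t(A)=-J(A)
\quad\text{for all measurable $A$ with }\Pi_0(A)>0 .
\end{equation}

\subsection{Example}\label{sec:example}

For $\kappa>0$ put $F(s)=(1+s)^{-\kappa}$. Let $\mathcal R_\kappa$ be the stationary
renewal process on $\mathbb Z$ whose gaps take the value $s\ge1$ with probability
proportional to $F(s-1)-2F(s)+F(s+1)$. The chance that $s$ given consecutive steps
contain no renewal is $F(s)$. Let $\xi$ and $\zeta$ count the steps without renewal
just before and just after the cut between 0 and 1. Their joint law is
\[
q(i,i')=F(i+i')-2F(i+i'+1)+F(i+i'+2),\qquad i,i'\ge0,
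\]
with marginals $q_1(i)=F(i)-F(i+1)$. The past consists of $\xi$ and the future of
$\zeta$, each together with independent gaps. So for countably many independent copies
of $\mathcal R_\kappa$, the coefficient $\alpha$ between past and future is that
between the sequence of $\xi$'s and the sequence of $\zeta$'s. Call it
$\alpha^{(\kappa)}$.

Among many more than $t^\kappa$ copies, one is likely to stay silent for $t$ steps.
This will be the source of all the trouble. The work lies in showing that
$\alpha^{(\kappa)}$ is nevertheless small.

\subsection{Assumptions}

\begin{assumption}\label{as:source}
$X$ is stationary and ergodic, and $\alpha_\infty\le a$, where $0<a<1/4$.
\end{assumption}

\emph{Comment:} This holds for some $a$ as soon as $\alpha(g)<1/4$ for one $g$. Long
memory is allowed. Fractionally integrated stationary Gaussian noise has maximal
correlation less than 1 between past and future \cite{HS,KR}, so it and its
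quantizations satisfy the assumption.

\begin{assumption}\label{as:model}
The alphabet is finite. Each $\theta$ is a stationary Markov chain of finite order,
with transition probabilities measurable in $\theta$ and at least $e^{-B}$, for a
common constant $B>0$.
\end{assumption}

Let $l_\theta\in[0,B]$ be minus the log transition probability. For an ergodic source,
$h(\theta)$ is $\E l_\theta$ minus the entropy rate of $P$, and Assumptions 1--4 of
\cite{Shalizi} hold.

A \emph{countable prior} puts weight $\pi_j>0$ on a chain $\theta_j$ of order at most
$k_j$, where $k_j\ge1$. Its \emph{decay exponent} is
\[
\gamma=\liminf_{j\to\infty}\frac{\log L_j}{\log j}\in[-\infty,\infty],
\qquad L_j=\frac{\log(1/\pi_j)}{k_j}.
\]
Hypothesis $j$ can start to matter at times of order $\log(1/\pi_j)$, when the sample
holds about $L_j$ windows of length $k_j$. The last assumption is needed only for the
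lower bound.

\begin{assumption}\label{as:regular}
The weights $\pi_j$ are non-increasing. The orders $k_j$ are non-decreasing,
$k_j/j\to\infty$, and $k_{2j}/k_j$ is bounded.
\end{assumption}

\section{Results}

I collect the statements first; the proofs are in
\S\S\ref{sec:blocks}--\ref{sec:lower}. Put
\[
\kappa_0(a)=\max\Bigl\{1-4a,\ \frac1{20}\log\frac1{4a}\Bigr\}.
\]

\begin{theorem}\label{thm:law}
Make Assumption \ref{as:source}, on any state space. Let $f_1,f_2,\ldots$ take values
in $[0,1]$, with memories $k_j$ and means $\mu_j$. If $0<\kappa<\kappa_0(a)$, then
\[
\max\bigl\{|A_tf_j-\mu_j| : j\le(t/k_j)^{\kappa}\bigr\}\to0\quad\text{a.s.}
\]
\end{theorem}

\begin{theorem}\label{thm:sieve}
Make Assumptions \ref{as:source} and \ref{as:model}, and let $0<\kappa<\kappa_0(a)$,
$0<s<1$ and $\beta>B$. Let $G_t$ be increasing measurable sets such that, for large
$t$, $\Pi_0(G_t^c)\le e^{-\beta t}$ and the chains in $G_t$ have order at most $t^s$.
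Suppose that, for each $\epsilon>0$, the set $\{l_\theta:\theta\in G_t\}$ is covered by
$O(t^{(1-s)\kappa})$ sup-norm balls of radius $\epsilon$. Then Eq.~\ref{eq:ldp} holds
a.s.
\end{theorem}

\begin{theorem}\label{thm:countable}
Under Assumptions \ref{as:source} and \ref{as:model}, Eq.~\ref{eq:ldp} holds a.s.\ for
every countable prior with $\gamma>1/\kappa_0(a)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is a universal constant $C_0$ with the following property. Let weights and
orders satisfy Assumption \ref{as:regular}, and suppose that
\begin{center}
(i) $0<a<1/4$ and $\gamma<\dfrac1{C_0\log(1/4a)}$,\quad or\quad
(ii) $a=0$ and $\gamma\le0$,\quad or\quad (iii) $a=1/4$.
\end{center}
Then there are a stationary ergodic binary source with $\alpha_\infty\le a$, and chains
$\theta_j$ of orders at most $k_j$ with transition probabilities at least $e^{-5}$,
such that $h(\theta_j)\ge h(\theta_1)+1/2$ for all $j\ge2$, and yet almost surely
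\[
\Pi_t(\theta_1)\le e^{-t/2}\quad\text{for infinitely many }t .
\]
\end{theorem}

Call the weights \emph{safe} for a class of sources if the posterior converges for
every source in the class and all chains $\theta_j$ of orders at most $k_j$ satisfying
Assumption \ref{as:model}. Theorems \ref{thm:countable} and \ref{thm:lower} place the
critical $\gamma$ for the ergodic sources with $\alpha_\infty\le a$ between
$1/(C_0\log(1/4a))$ and $20/\log(1/4a)$. At the ends of the range they give exact
answers.

\begin{corollary}\label{cor:iff}
Under Assumption \ref{as:regular}, the weights are safe
\begin{enumerate}
\item for all strongly mixing sources if and only if $\gamma>0$;
\item for all ergodic sources with $\alpha(g)<1/4$ for some $g$ if and only if
$\gamma=\infty$.
\end{enumerate}
They are never safe for all ergodic sources.
\end{corollary}

\subsection{Control of Block Averages}\label{sec:blocks}

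Assumption \ref{as:source} is in force in this subsection and the next. I begin with
one function at a time. The pigeonhole step is the usual proof of metastability for
ergodic averages \cite{AGT}.

\begin{lemma}\label{lem:one}
As $n\to\infty$, $\Var(A_sf)\to0$ uniformly over $k\ge1$, $s\ge nk$, and
$[0,1]$-valued $f$ of memory $k$.
\end{lemma}

\textsc{Proof:} Otherwise there is a $c>0$ such that, for infinitely many $n$, some
$f$, $k$ and $s_0\ge nk$ have $\Var(A_{s_0}f)\ge c$. Consider the lengths $s=2^ik$ with
$n^{1/4}\le2^i\le n^{1/2}$. Cutting $[1,s_0]$ into intervals of length $s$ shows that
$\Var(A_sf)^{1/2}\ge c^{1/2}-n^{-1/2}$. Also
\[
\Var(A_sf)-\Var(A_{2s}f)=\tfrac14\E(A_sf-A_sf\circ\tau^s)^2 .
\]
The left side telescopes, so $s=s(n)$ can be chosen to make the right side tend to 0.

Fix $g$ with $\alpha(g)<1/4$, and let
\[
u_n=s^{-1}\sum_{x=-s}^{-k}f(x),\qquad u_n'=s^{-1}\sum_{x=g}^{s-1}f(x).
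\]
These are functions of $(X_t)_{t\le0}$ and of $(X_t)_{t\ge g}$. Both $u_n-u_n'$ and
$u_n\circ\tau-u_n$ tend to 0 in $L^2$, and along a subsequence $u_n$ has a
non-degenerate limit law. Choose a point $y$ which is not an atom of that law and has
mass $r\in(0,1)$ above it. Put $\phi_n=\sign(u_n-y)$ and $\chi_n=\sign(u_n'-y)$, with
$\sign0=1$. Then $P(\phi_n\ne\chi_n)\to0$ and $\|\phi_n\circ\tau-\phi_n\|_2\to0$.

By (F3), choosing $n_1<\cdots<n_M$ successively large makes $\E\prod_i\phi_{n_i}$ as
close as we like to $(2r-1)^M$, while $\prod_i\phi_{n_i}=\prod_i\chi_{n_i}$ with
probability as close as we like to 1. Taking $M$ large gives $\alpha(g)=1/4$, a
contradiction. $\Box$

\medskip
Now let the $f_j$ be as in Theorem \ref{thm:law}. Fix $\delta\in(0,1)$, an integer
$R\ge2$, numbers $p\ge2$ and $\lambda>1$, and weights $w_j>0$ summing to at most 1.
Limits will be taken as $n\to\infty$ with all of these held fixed.

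Partition $\mathbb Z$ into intervals of length $n$, with a uniformly random offset.
These are the \emph{blocks} of level 0. Form the blocks of level $\ell+1$ by grouping
$R$ consecutive blocks of level $\ell$, its \emph{children}, again with an independent
uniform offset. This random \emph{grid} is stationary, and we take it independent of
$X$. Write $I_\ell(x)$ for the block of level $\ell$ containing $x$, and $I+m$ for the
block $m$ places to the right of $I$ on the same level.

Let $\ell_j$ be the least $\ell\ge0$ with $R^\ell\ge k_j$. Put $g_j(x)=f_j(x)$ if $x$
and $x+k_j$ lie in the same block of level $\ell_j$, and $g_j(x)=0$ otherwise. This
discards at most a fraction $1/n$ of each such block.

Each block will be given a score $z(I)$, and a time is dropped once the scores of the
blocks containing it add up to more than 1. Formally, and by recursion on $\ell$, $x$
is \emph{live at level $\ell$} if $\sum_{i<\ell}z(I_i(x))\le1$. For $I$ of level
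$\ell\ge\ell_j$, put
\begin{align*}
e_j(I)&=\Bigl(\frac1{|I|}\sum_{x\in I}g_j(x)\mathbf1\{x\text{ live at level }\ell\}
-\mu_j-\delta\Bigr)_+,\\
v_j(I)&=\bigl(w_j\lambda^{\ell-\ell_j}e_j(I)^p\bigr)^{1/2}.
\end{align*}
For $\ell<\ell_j$ put $v_j(I)=0$. Let $v(I)=(v_j(I))_{j\ge1}$, and let $z(I)=|v(I)|^2$
be its squared Euclidean norm. Given the grid, $v(I)$ is a function of the observations
in $I$, and it is the same function for all blocks of one level. Define
\[
S_n=\sum_{\ell\ge0}\E z(I_\ell(0)).
\]

Two consequences of the definitions will be used repeatedly. First, $e_j(I)>0$ forces
the average of $f_j$ over $I$ to exceed $\mu_j+\delta$, and $|I|\ge nk_j$. So by Lemma
\ref{lem:one} there are numbers $\eta_n\to0$ with
\begin{equation}\label{eq:sparse}
P(v_j(I)>0)\le\eta_n,\qquad\text{and hence}\qquad|\E v(I)|^2\le\eta_n\E z(I).
\end{equation}
Second, if $I$ has level $\ell>\ell_j$, then
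\begin{equation}\label{eq:convex}
e_j(I)\le\frac1R\sum_{I'}e_j(I'),
\end{equation}
where $I'$ runs over the children of $I$ which contain a time live at level $\ell$.

\begin{lemma}\label{lem:pack}
Let $D=(\lambda+2)/\delta$. Then $z(I)\le\lambda+1$ for every block, $S_n\le D$, and for
every integer $m$,
\[
\E\Bigl(\sum_{\ell}z(I_\ell(0)+m)\Bigr)^2\le2(2|m|+1)D^2 .
\]
\end{lemma}

\textsc{Proof:} Let $I$ have level $\ell$. Each child in Eq.~\ref{eq:convex} has
$z(I')\le1$. By convexity, the indices with $\ell_j<\ell$ contribute at most $\lambda$
to $z(I)$. Those with $\ell_j=\ell$ contribute at most 1. This is the first claim. It
implies that, for every $x$,
\[
\sum_\ell z(I_\ell(x))\mathbf1\{x\text{ live at level }\ell\}\le\lambda+2 .
\]
If $z(I')>0$, then at least $\delta|I'|$ times in $I'$ are live at the level of $I'$.
Summing the last display over $x\in I$ therefore gives
\begin{equation}\label{eq:pack}
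\sum_{I'\subseteq I}z(I')|I'|\le D|I|,
\end{equation}
where $I'$ now runs over all blocks in $I$. Taking expectations gives $S_n\le D$.

The square in the last claim is at most
$2\sum_\ell z(I_\ell(0)+m)\sum_{i\le\ell}z(I_i(0)+m)$. By stationarity, the expectation
is unchanged if the inner sum is replaced by its average over all positions of the
origin in $I_\ell(0)$. The blocks which appear in that average lie in the $2|m|+1$
blocks of level $\ell$ nearest the origin. By Eq.~\ref{eq:pack}, the average is at most
$(2|m|+1)D$. $\Box$

\subsection{The Uniform Strong Law}\label{sec:law}

On each level, the vectors $v(I_\ell(0)+m)$ form a stationary sequence in $m$. So there
is a symmetric measure $\sigma_n$ on $[-\pi,\pi]$, of total mass $S_n$, with
\[
\sum_\ell\E\langle v(I_\ell(0)),v(I_\ell(0)+m)\rangle=\int e^{im\omega}\,d\sigma_n(\omega).
\]
The next lemma is where the size of $a$ enters. Its constant does not depend on the
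moment bounds of Lemma \ref{lem:pack}, and so not on $\delta$.

\begin{lemma}\label{lem:corr}
Let $\sigma$ be a weak limit point of the $\sigma_n$, and let
$\psi(\omega)=\sum_{m\ge1}c_me^{im\omega}$, where $c_m\ge0$ and $\sum c_m<\infty$. Then
\[
\Real\int\psi^2\,d\sigma\le\sin(2\pi a)\int|\psi|^2\,d\sigma .
\]
\end{lemma}

\textsc{Proof:} By uniform approximation we may suppose that only finitely many $c_m$
are non-zero. Let $s=\int|\psi|^2d\sigma$, which we may suppose positive, and write
$\Real\int\psi^2d\sigma=rs$. Define vectors, with non-negative coordinates indexed by
pairs $(\ell,j)$, by
\[
U_n=\bigoplus_\ell\sum_mc_mv(I_\ell(0)-m),\qquad
V_n=\bigoplus_\ell\sum_mc_mv(I_\ell(0)+m).
\]
Let $V_n'$ be computed like $V_n$, from the same grid but an independent copy of $X$.
Along the subsequence defining $\sigma$ we have the following.
\begin{itemize}
\item[(a)] The variables $|U_n|^2$, $|V_n|^2$ and $\langle U_n,V_n\rangle$ have means
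tending to $s$, $s$ and $rs$. By Lemma \ref{lem:pack} they are bounded in $L^2$.
\item[(b)] By Eq.~\ref{eq:sparse},
$0\le\E\langle U_n,V_n'\rangle\le\eta_n(\sum c_m)^2S_n\to0$.
\item[(c)] Each variable in (a) is the value at 0 of a stationary sequence $W(x)$ which
is constant on blocks of level 0. Hence $\E(W(1)-W(0))^2\le4\E W(0)^2/n$, and (F3)
applies to $\E[W(0)\mid X]$.
\item[(d)] Except on a set of grids of probability $O(n^{-1/2})$, $U_n$ depends only on
observations before time $-\sqrt n$, and $V_n$ only on those after time $\sqrt n$.
\end{itemize}

Take $n_1<\cdots<n_M$ from the subsequence, using the same data but independent grids.
Let $U$, $V$ and $V'$ be the direct sums of the corresponding vectors, divided by
$\sqrt{Ms}$. The $M$ terms are conditionally independent given $X$. So, by (c),
choosing the $n_i$ successively large makes the covariances between the variables in
(a) for different $i$ as small as we like. Now use (a) with Chebyshev's inequality, and
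(b) with Markov's. For any $\epsilon>0$ we can choose $M$, and then the $n_i$, so that
with probability at least $1-\epsilon$
\[
|U|^2,\quad|V|^2,\quad|V'|^2,\quad\langle U,V\rangle,\quad\langle U,V'\rangle
\]
are within $\epsilon$ of $1,1,1,r,0$ respectively. We may also suppose, by (d), that
the grids leave a gap of length $\sqrt{n_1}$ with probability at least $1-\epsilon$,
and that $\alpha(\lfloor\sqrt{n_1}\rfloor)\le a+\epsilon$.

Let $G$ be a sequence of independent standard Gaussians, independent of everything
else. Let $\phi$, $\chi$ and $\chi'$ be the signs of $\langle G,U\rangle$,
$\langle G,V\rangle$ and $\langle G,V'\rangle$. The signs of two centered Gaussians
with correlation $y$ have mean product $\frac2\pi\arcsin y$. Therefore
\[
\E\Cov(\phi,\chi\mid G,\text{grids})=\E\phi\chi-\E\phi\chi'\to\tfrac2\pi\arcsin r
\quad\text{as }\epsilon\to0 .
\]
Given $G$ and grids which leave a gap, $\phi$ depends only on the past and $\chi$ only
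on the future. So the left side is at most $4(a+\epsilon)+\epsilon$. It follows that
$r\le\sin(2\pi a)$. $\Box$

\begin{lemma}\label{lem:small}
If $0<\kappa'<\kappa_0(a)$, then $R$ and $p$ can be chosen, depending only on $\kappa'$
and $a$, so that $S_n\to0$ when $\lambda=R^{\kappa'}$.
\end{lemma}

\textsc{Proof:} Let $\sigma$ be any weak limit point of the $\sigma_n$, and $S$ its
total mass. We must show that $S=0$. Write $r_0=\sin(2\pi a)$. By Eq.~\ref{eq:sparse},
the terms with $\ell=\ell_j$ contribute at most $\eta_n$ to $S_n$, so they vanish in
the limit.

\emph{Case 1: $\kappa'<1-4a$.} Take $p=2$. Eq.~\ref{eq:convex}, squared and summed over
$j$ and $\ell$, gives
\begin{equation}\label{eq:fejer}
S\le\lambda\int\Bigl|\frac1R\sum_{m=1}^Re^{im\omega}\Bigr|^2d\sigma
\le\lambda\int\frac{5\,d\sigma}{1+R^2|1-e^{i\omega}|^2}.
\end{equation}
Pick $\nu\in(\kappa',1-4a)$, so that $\cos(\nu\pi/2)>r_0$. Apply Lemma \ref{lem:corr} to
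\[
\psi(\omega)=e^{i\omega}(1-ye^{i\omega})^{-\nu/2},\qquad y=1-1/R,
\]
whose coefficients are non-negative and summable. We have
$|\arg\psi^2|\le2|\omega|+\nu\pi/2$. So there are $\omega_0,c>0$, independent of $R$,
with $\Real\psi^2\ge(r_0+c)|\psi|^2$ for $|\omega|\le\omega_0$. Moreover,
\[
|1-ye^{i\omega}|^2=R^{-2}+y|1-e^{i\omega}|^2 ,
\]
so $|\psi|$ is bounded on $|\omega|>\omega_0$, uniformly in $R$. The lemma now gives
$\int|\psi|^2d\sigma\le CS$, with $C$ independent of $R$. The last display also shows
that $(1+R^2|1-e^{i\omega}|^2)^{-1}\le R^{-\nu}|\psi|^2$. Eq.~\ref{eq:fejer} becomes
$S\le5CR^{\kappa'-\nu}S$, and for large $R$ this forces $S=0$.

\emph{Case 2: $1-4a\le\kappa'<L/20$, where $L=\log(1/4a)$.} Since $1-4a=1-e^{-L}$, this
case requires $L>19$. Take $R=3$, and define $p$ by $(16/3)^p=1/(2\pi a)$, so that
$p>2$. For $x_1,x_2,x_3\ge0$,
\[
\Bigl(\frac{x_1+x_2+x_3}3\Bigr)^p\le(3/4)^p(x_1^p+x_2^p+x_3^p)+4^p(x_1x_3)^{p/2}.
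\]
Indeed, if $\min(x_1,x_3)\le\frac14\max x_i$, the mean is at most $\frac34\max x_i$,
and otherwise it is at most $4\sqrt{x_1x_3}$. Combining this with Eq.~\ref{eq:convex},
and using Lemma \ref{lem:corr} with $\psi=e^{i\omega}$ and $r_0\le2\pi a$,
\[
S\le\lambda\Bigl(3(3/4)^pS+4^p\int\cos2\omega\,d\sigma\Bigr)\le4\lambda(3/4)^pS .
\]
Finally $p\log(4/3)-\log4\ge0.171L-1.47>(L/20)\log3$. So $4\lambda(3/4)^p<1$, and
$S=0$. $\Box$

\medskip
\textsc{Proof of Theorem \ref{thm:law}:} By considering $1-f_j$ as well, it is enough
to bound $A_tf_j-\mu_j$ from above. Choose $\kappa'\in(\kappa,\kappa_0(a))$, then
$b\in(1/\kappa',1/\kappa)$, and then $\epsilon\in(0,b\kappa'-1)$. Let $w_j$ be
proportional to $j^{-1-\epsilon}$, and take $R$, $p$ and $\lambda$ from Lemma
\ref{lem:small}.

Call $x$ \emph{dead} if it fails to be live at some level. By Markov's inequality, 0 is
dead with probability at most $S_n$. By the ergodic theorem, the fraction of dead times
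in $[1,t]$ converges a.s.\ to a limit $\Delta$ with $\E\Delta\le S_n$.

Given $t$ and $j\le(t/k_j)^\kappa$, consider the blocks of level
$\ell_j+\lfloor b\log_Rj\rfloor$. Their length is at most
$nRk_jj^b\le nRj^{b-1/\kappa}t$. By Lemma \ref{lem:pack}, each of them has
$e_j(I)^p\le Cj^{1+\epsilon-b\kappa'}$, with $C$ independent of $j$ and $t$. Such blocks
tile $[1,t]$ apart from two end pieces, and so
\[
A_tf_j-\mu_j\le\delta+\frac1n+\frac{\#\{\text{dead }x\in[1,t]\}}t
+(Cj^{1+\epsilon-b\kappa'})^{1/p}+2nRj^{b-1/\kappa}.
\]
The last two terms tend to 0 as $j\to\infty$, and the ergodic theorem handles any
finite set of $j$. Hence the upper limit of $\max_j(A_tf_j-\mu_j)$ is a.s.\ at most
$\delta+1/n+\Delta$. That upper limit does not depend on $n$ or on the grid. Let
$n\to\infty$, and then $\delta\to0$. $\Box$

\subsection{Convergence of the Posterior}

\begin{lemma}\label{lem:ldp}
Make Assumption \ref{as:model}. Suppose that $\Pi_0(G_t^c)=O(e^{-\beta t})$ for some
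$\beta>B$, that the orders in $G_t$ are uniformly $o(t)$, and that
$\sup_{\theta\in G_t}|A_tl_\theta-\E l_\theta|\to0$ a.s. Then Eq.~\ref{eq:ldp} holds
a.s.
\end{lemma}

\textsc{Proof:} For a chain of order at most $k$,
$|\log f_\theta(X_1^t)+tA_tl_\theta|\le Bk$. So
$f_\theta(X_1^t)=e^{o(t)}e^{-t\E l_\theta}$ uniformly on $G_t$. Both $f_\theta(X_1^t)$
and $e^{-t\E l_\theta}$ lie in $[e^{-Bt},1]$ for every $\theta$. Thus, if $\Pi_0(A)>0$,
the set $G_t^c$ makes a negligible contribution to the integral of either over $A$, and
\[
\int_Af_\theta(X_1^t)\,d\Pi_0=e^{o(t)}\int_Ae^{-t\E l_\theta}\,d\Pi_0 .
\]
The $t$-th root of the last integral tends to the essential supremum of
$e^{-\E l_\theta}$ over $A$. Divide by the same expression for $A=\Theta$. $\Box$

\medskip
\textsc{Proof of Theorem \ref{thm:sieve}:} Fix $\epsilon$ and
$\kappa'\in(\kappa,\kappa_0(a))$. For each large $i$, take a $2\epsilon$-net of size
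$O(2^{i(1-s)\kappa})$ within $\{l_\theta:\theta\in G_{2^i}\}$, and list these nets one
after another. A member of the $i$-th net has memory $k=\lceil2^{is}\rceil$ and index
$j=O(2^{i(1-s)\kappa})$. So $j\le(t/k)^{\kappa'}$ for all $t>2^{i-1}$, once $i$ is
large. For $2^{i-1}<t\le2^i$ we have $G_t\subseteq G_{2^i}$, and Theorem \ref{thm:law}
gives $\limsup_t\sup_{G_t}|A_tl_\theta-\E l_\theta|\le4\epsilon$ a.s. Let
$\epsilon\to0$ and apply Lemma \ref{lem:ldp}. $\Box$

\medskip
\textsc{Proof of Theorem \ref{thm:countable}:} Choose $\kappa<\kappa_0(a)$ with
$\gamma>1/\kappa$. Then $\log(1/\pi_j)\ge4Bk_jj^{1/\kappa}$ for large $j$, and so
$\sum\sqrt{\pi_j}<\infty$. Let $G_t=\{j:\pi_j\ge e^{-4Bt}\}$. We have
$\Pi_0(G_t^c)\le e^{-2Bt}\sum\sqrt{\pi_j}$. For large $t$, every $j\in G_t$ satisfies
$k_jj^{1/\kappa}\le t$, which also makes the orders uniformly $o(t)$. Apply Theorem
\ref{thm:law} and Lemma \ref{lem:ldp}. $\Box$

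\subsection{Mixing Coefficients of the Example}

In this subsection $c$ and $C$, with or without subscripts, are positive universal
constants.

\begin{lemma}\label{lem:renewal}
(i) If $\kappa\ge1$, then $\rho(\xi,\zeta)\le C(3/4)^\kappa$. (ii) If $\kappa=1/W$ for a
positive integer $W$, then $4\alpha^{(\kappa)}\le1-c/W$. (iii) For each $a\in(0,1/4)$
there is a $\kappa(a)\le C_0\log(1/4a)$ with $\alpha^{(\kappa(a))}\le a$.
\end{lemma}

\textsc{Proof:} (i) We have $q(i,i')\le\kappa(\kappa+1)(1+i+i')^{-\kappa-2}$ and
$q_1(i)\ge F(i)/(2+i)$. For $i,i'\ge1$,
\[
\sqrt{(1+i)(1+i')}\le\tfrac23(1+i+i'),\qquad\sqrt{(2+i)(2+i')}\le1+i+i' .
\]
Therefore
\[
\frac{q(i,i')}{\sqrt{q_1(i)q_1(i')}}\le\frac{\kappa(\kappa+1)(2/3)^\kappa}{i+i'} .
\]
Let $\phi(0)=\chi(0)=0$, which we can arrange by subtracting constants. The matrix
$(1/(i+i'))_{i,i'\ge1}$ has norm $\pi$ (Hilbert's inequality), so
$|\E\phi(\xi)\chi(\zeta)|\le\pi\kappa(\kappa+1)(2/3)^\kappa\|\phi\|_2\|\chi\|_2$. Since
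$P(\xi\ge1)=2^{-\kappa}$, we also have $(\E\phi)^2\le2^{-\kappa}\|\phi\|_2^2$ and
$\Var\phi\ge\|\phi\|_2^2/2$, and likewise for $\chi$. Hence
$\rho\le2\pi\kappa(\kappa+1)(2/3)^\kappa+2^{1-\kappa}$.

(ii) The plan is to build a sequence $Z_0,\ldots,Z_M$, with $M=4W-1$, in which every
consecutive pair has law $q$ while $\rho(Z_0,Z_M)\le1-c_1$.

Up to universal factors, $q_1(i)$ equals $\kappa(1+i)^{-\kappa-1}$ and $q(i,i')$ equals
$\kappa(1+i+i')^{-\kappa-2}$. Let \emph{shell} $u\ge0$ be the set of the $2^u$ integers
$i$ with $2^u\le1+i<2^{u+1}$. Let \emph{group} $s\ge0$ consist of the shells with
$sW\le u<(s+1)W$. Let $\nu_s$ be the law of a uniform point in a uniformly chosen shell
of group $s$. Then $q_1\le C\sum_s2^{-s}\nu_s$. If $i$ is in shell $u$ of group $s$ or
$s+1$, and $i'$ is in the same shell or an adjacent one, then
\begin{equation}\label{eq:shell}
q(i,i')\ge c\,2^{-s}4^{-u}/W .
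\end{equation}

For each $s$, list the $2W$ shells of groups $s$ and $s+1$ in increasing and then in
decreasing order, and regard the list as a cycle of length $4W$. Start at a uniform
position. Draw $y$ uniformly from $[0,1]$ and, given $y$, advance one place with
probability $y$ at each of $M$ steps, independently. At each time, output a fresh
uniform point of the current shell. The number of advances is uniform on
$\{0,\ldots,M\}$. So the first and last outputs are independent, each with law
$\bar\nu_s=(\nu_s+\nu_{s+1})/2$.

All consecutive pairs of outputs have the same law $q^{(s)}$. It is symmetric, because
reversing the cycle gives the same list of shells. It lives on equal or adjacent
shells, where it is at most $4^{-u}/W$. By Eq.~\ref{eq:shell},
$\sum_sc_22^{-s}q^{(s)}\le q$ for a small enough $c_2$. The remainder is symmetric, so
after normalization it is the pair law of a stationary Markov chain. Let
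$Z_0,\ldots,Z_M$ follow the $s$-th cycle with probability $c_22^{-s}$, and otherwise
follow this chain. Every consecutive pair then has law $q$.

Let $\phi$ and $\chi$ have mean 0 and variance 1 under $q_1$, and put
$m_s=\int\phi\,d\nu_s$. Then
\[
\E(\phi(Z_0)-\chi(Z_M))^2\ge c_2\sum_s2^{-s}\Var_{\bar\nu_s}\phi
\ge\frac{c_2}4\sum_s2^{-s}\bigl[\Var_{\nu_s}\phi+(m_{s+1}-m_s)^2\bigr].
\]
On the other hand,
\[
1\le\int(\phi-m_0)^2dq_1\le C\sum_s2^{-s}\bigl[\Var_{\nu_s}\phi+(m_s-m_0)^2\bigr],
\]
and by Minkowski's inequality
\[
\sum_s2^{-s}(m_s-m_0)^2\le\Bigl(\sum_{r\ge1}2^{-r/2}\Bigr)^2\sum_s2^{-s}(m_{s+1}-m_s)^2 .
\]
So $\E(\phi(Z_0)-\chi(Z_M))^2\ge2c_1$, which says that $\rho(Z_0,Z_M)\le1-c_1$.

Now take countably many independent copies of everything, written in boldface. By (F1),
$\rho(\mathbf Z_0,\mathbf Z_M)\le1-c_1$. Let $\phi$ and $\chi$ be $\pm1$-valued, and put
\[
\epsilon=P(\phi(\boldsymbol\xi)\ne\chi(\boldsymbol\zeta)),\qquad
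\Gamma=\Cov(\phi(\boldsymbol\xi),\chi(\boldsymbol\zeta)).
\]
Apply $\phi$ and $\chi$ alternately to $\mathbf Z_0,\ldots,\mathbf Z_M$. As $q$ is
symmetric and $M$ is odd,
\[
4M\epsilon\ge\E(\phi(\mathbf Z_0)-\chi(\mathbf Z_M))^2
\ge c_1(\Var\phi+\Var\chi)\ge2c_1\Gamma .
\]
Also $\Gamma\le1-2\epsilon+|\E\phi\,\E\chi|$, and
$\Gamma\le(\Var\phi\Var\chi)^{1/2}\le1-|\E\phi\,\E\chi|$. Averaging these two bounds
gives $\Gamma\le1-\epsilon$. Hence $\Gamma\le(1+c_1/(2M))^{-1}\le1-c/W$.

(iii) If $1-4a$ is at most the constant $c$ of (ii), take
$W=\lfloor c/(1-4a)\rfloor$. Then $\kappa=1/W\le(2/c)\log(1/4a)$. Otherwise
$\log(1/4a)>c$, and we use (i) with (F1), taking the least $\kappa\ge1$ for which
$C(3/4)^\kappa\le4a$. $\Box$

\subsection{Failure of Convergence}\label{sec:lower}

I now prove Theorem \ref{thm:lower}. The source will be a string of zeros with
occasional messages. Each bad hypothesis watches one bit of the messages, and bets on
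zeros for as long as that bit is 0.

\paragraph{Stages.}
Stage $m=1,2,\ldots$ has an integer $n=n_m>2n_{m-1}$, to be chosen, with $n_0=1$. Put
\[
N=\lceil n/2\rceil,\qquad K=k_N,\qquad T=\lceil m(1+L_n)\rceil,\qquad
r=\lceil\sqrt{KN}\rceil,\qquad w=r+1+N .
\]
The stage is shown by a subscript when necessary.

The stage also has a stationary sequence $(Y_i)_{i\in\mathbb Z}$ in $\{0,1\}^N$, with
independent coordinates. In cases (i) and (ii) of the theorem, let
$\kappa_m=\kappa(a)$ and $\kappa_m=m$ respectively, and put
$H=\lceil2^{1/\kappa_m}\rceil$. Each coordinate of $Y_i$ indicates whether its own copy
of $\mathcal R_{\kappa_m}$ has a renewal in the steps $(i-1)H+1,\ldots,iH$. In case
(iii), each coordinate is a symmetric two-state chain with switching probability $1/T$.
In all cases, a bit is 0 with probability at most $1/2$.

Let $\delta_m=2^{-m}/1000$, $K_0=0$ and $w_0=1$. Choose the $n_m$ recursively so that
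$K_m$ and $w_m$ increase, $r>N$, and
\begin{gather}
(K_{m-1}+w_m)/K_m\le\delta_m,\qquad K_m2^{-(r_m-N_m)/w_{m-1}}\le\delta_m,
\label{eq:rare}\\
P(\text{some coordinate is 0 in all of }Y_1,\ldots,Y_{2T})\ge1-1/m .\label{eq:silent}
\end{gather}
Eq.~\ref{eq:rare} holds for all large $n$, because $K/N\to\infty$. In cases (i) and
(ii), we have $\gamma\kappa_m<1$, and a given coordinate stays at 0 with probability
$(1+2HT)^{-\kappa_m}$. The product of this with $N$ is unbounded as $n$ varies, by the
definition of $\gamma$. So Eq.~\ref{eq:silent} holds for infinitely many $n$. In case
(iii), the probability is bounded below, and Eq.~\ref{eq:silent} holds for all large
$n$.

\paragraph{The source.}
For each stage, mark each time independently with probability $1/K$. Number the marks
in order, with number 1 the first after time 0. At mark $i$ starts the \emph{word}
$1^r0Y_i$, of length $w$. The stages are independent. By Eq.~\ref{eq:rare}, a given
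time is covered by finitely many words, and by none with probability at least $0.999$.
Let $X_t$ be the symbol of the covering word of highest stage, taking the one which
starts last if there are several. If no word covers $t$, let $X_t=0$.

The marks and words of finitely many stages are generated by a stationary, irreducible,
aperiodic chain on a countable set, so they are strongly mixing by (F2). It follows
that the process of all marks and words is mixing in the ergodic-theoretic sense. So
$X$ is stationary and ergodic.

Consider the stages beyond $m$, and the cut at time 0. By (F1) and \S\ref{sec:example},
the coefficient $\alpha$ between the marks and words starting on the two sides is at
most $a$ in case (i). In case (ii) it is at most $C(3/4)^m$, by Lemma
\ref{lem:renewal}. Applying (F1) again and letting $m\to\infty$, the process of all
marks and words has $\alpha_\infty\le a$. In case (iii) this bound is automatic.

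Now $(X_t)_{t\le0}$ depends only on words starting by time 0. The sequence
$(X_t)_{t>2g}$ can be computed from the words starting after time $g$, except with
probability at most $\sum_m(w_m-g)_+/K_m$, which tends to 0. Hence $X$ also has
$\alpha_\infty\le a$.

\paragraph{The hypotheses.}
Under $\theta_1$, the symbols are independent, and equal 0 with probability $e^{-2}$.
Match the $N$ indices $j\in(n/2,n]$ with the $N$ coordinates of stage $m$. To predict
$X_x$, the chain $\theta_j$ searches the \emph{window} $[x-K,x-1]$ for the last
occurrence of $1^r0$ followed by $N$ more symbols. It calls those $N$ symbols the
\emph{message}, and gives $X_x=0$ the probability
\[
\begin{cases}
e^{-2}&\text{if there is no message,}\\
e^{-1}&\text{if its own bit of the message is 0,}\\
e^{-5}&\text{if that bit is 1.}
\end{cases}
\]
Its order is at most $K\le k_j$. Give the unused indices IID laws whose probabilities
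of 0 lie in $[e^{-5},e^{-4}]$. As $P(X_x=0)\ge0.999$, these have
$h(\theta_j)\ge h(\theta_1)+1/2$.

Call $x$ \emph{clean} for stage $m$ if three things hold: no word of a higher stage
meets the window; every word of stage $m$ which meets it lies inside it; and no $r-N$
consecutive times in it are all covered by words of lower stages. Times $w_{m-1}$ apart
are covered by lower stages independently, each with probability less than $1/2$. So by
Eq.~\ref{eq:rare}, the three conditions fail with probabilities at most $\delta_m$,
$2\delta_m$ and $\delta_m$.

Suppose that $x$ is clean. If the window has no mark of stage $m$, it has no run of $r$
ones, and there is no message. Otherwise the word at the last such mark is intact. A
later occurrence of $1^r0$ would have to start after that word's separating 0, and so
would need $r-N$ consecutive ones from lower stages. The message is therefore the $Y_i$
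of the last mark.

Let $\Lambda_x$ be the log ratio of the conditional probabilities of $X_x$ under
$\theta_j$ and $\theta_1$. It always lies in $[-3,1]$. Let $\Lambda_x^*$ be 0 if the
window has no mark of stage $m$. Otherwise let it be $1$ or $-3$, according as the bit
of $\theta_j$ at the last mark is 0 or 1. Then $\Lambda_x=\Lambda_x^*$ whenever $x$ is
clean and $X_x=0$, which fails with probability at most $0.003$. The window has a mark
with probability at least $1-1/e>0.63$, and the marks are independent of the $Y_i$.
Hence
\[
h(\theta_1)-h(\theta_j)=\E\Lambda_x\le-0.63+4(0.003)<-1/2 .
\]

\paragraph{The posterior.}
Let $t=K_mT_m$. As $m\to\infty$, each of the following events has probability tending
to 1.
\begin{enumerate}
\item There are at most $2T$ marks of stage $m$ in $[1,t]$, and some coordinate is 0 in
all of $Y_1,\ldots,Y_{2T}$. (Use Chebyshev's inequality and Eq.~\ref{eq:silent}.)
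\item At least $0.62t$ of the times $x\in(K,t]$ have such a mark in their window. (The
count has variance at most $2Kt$, and $T\to\infty$.)
\item At most $0.002t$ of the times $x\le t$ are unclean or have $X_x=1$. (Use Markov's
inequality and the ergodic theorem.)
\end{enumerate}
On these events, let $\theta_j$ correspond to the coordinate in item 1. Then
$\Lambda_x^*$ is never negative on $(K,t]$. Each of the first $K$ observations
contributes at least $-3$ to the log likelihood ratio, since its conditional law under
$\theta_j$ is a mixture of transition laws. So for large $m$,
\[
\log\frac{f_{\theta_j}(X_1^t)}{f_{\theta_1}(X_1^t)}\ge0.62t-4(0.002)t-3K\ge0.6t .
\]
By Assumption \ref{as:regular}, $\log(1/\pi_j)\le k_nL_n=O(KL_n)=O(t/m)$. Thus
$\Pi_t(\theta_1)\le e^{-0.6t}/\pi_j\le e^{-t/2}$ with probability tending to 1. Events
whose probabilities tend to 1 occur infinitely often a.s. This proves Theorem
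\ref{thm:lower}. $\Box$

\medskip
\textsc{Proof of Corollary \ref{cor:iff}:} If $\gamma>0$, then $\gamma>1/\kappa_0(a)$
for small $a$. If $\gamma=\infty$, this holds for every $a<1/4$. Theorem
\ref{thm:countable} gives both sufficiency statements. The rest is Theorem
\ref{thm:lower}, because any $\gamma<\infty$ falls under case (i) for $a$ close enough
to $1/4$. $\Box$

\subsection{Application of the Results to the Example}

The example also shows that Theorem \ref{thm:law} is sharp when memory plays no part.
Let $X_t\in\{0,1\}^{\mathbb N}$ record the renewals at time $t$ in countably many
independent copies of $\mathcal R_{\kappa(a)}$. This process is ergodic, and has
$\alpha(1)\le a$. Let $f_j$ indicate that copy $j$ has no renewal, so that
$\mu_j=2^{-\kappa(a)}$ for all $j$. For any $\kappa>\kappa(a)$, with probability tending
to 1, some $j\le t^\kappa$ has $A_tf_j=1$. The supremum of the exponents for which
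Theorem \ref{thm:law} is true therefore lies between $\frac1{20}\log(1/4a)$ and
$C_0\log(1/4a)$, for every $a\in(0,1/4)$.

\section{Discussion}

Shalizi likened Bayesian updating to the method of sieves, in which a constraint is
relaxed at a safe speed. For bounded log-likelihoods, the results above say what that
speed is. A sieve whose size is a power of the number of available windows is safe
when the power is small compared to $\log(1/4\alpha_\infty)$, and can fail when it is
large. The rate at which the mixing coefficients approach their limit does not enter.
A sieve which is subpolynomial in the number of windows is safe for every ergodic
source with $\alpha_\infty<1/4$ at once.

A countable prior always has finite sets $G_t$ with exponentially small complements,
and convergence on each finite set is uniform. The examples of Theorem \ref{thm:lower}
therefore satisfy all of Shalizi's assumptions other than the sixth. So that assumption
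cannot simply be dropped, however fast the weights decay. This is a statement about
weights and orders: the hypotheses in the examples are chosen to be hard, and
particular families may do better.

Three things are left open. The constants in the upper and lower bounds do not match,
and I do not know the exact critical exponent for any $a\in(0,1/4)$. The binary lower
bound needs orders growing faster than the index, so the threshold might be different
for hypotheses of much lower order. Finally, unbounded log-likelihoods, which occur in
Shalizi's own example, are not covered.

\begin{thebibliography}{99}\small
\bibitem{AN} T.~M. Adams and A.~B. Nobel. Uniform convergence of Vapnik-Chervonenkis
classes under ergodic sampling. \emph{Ann. Probab.} 38 (2010), 1345--1367.
\bibitem{AP} D.~W.~K. Andrews and D. Pollard. An introduction to functional central
limit theorems for dependent stochastic processes. \emph{Int. Statist. Rev.} 62 (1994),
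119--132.
\bibitem{AGT} J. Avigad, P. Gerhardy and H. Towsner. Local stability of ergodic
averages. \emph{Trans. Amer. Math. Soc.} 362 (2010), 261--288.
\bibitem{Berk} R.~H. Berk. Limiting behavior of posterior distributions when the model
is incorrect. \emph{Ann. Math. Statist.} 37 (1966), 51--58.
\bibitem{Bradley} R.~C. Bradley. Basic properties of strong mixing conditions. A survey
and some open questions. \emph{Probab. Surveys} 2 (2005), 107--144.
\bibitem{DKMW} J. Dedecker, M. Kroll, F. Merlev\`ede and M. Wendler. The empirical
process of strongly mixing data. arXiv:2612.26461 (2026).
\bibitem{DHN} P. Diaconis, S. Holmes and R.~M. Neal. Analysis of a nonreversible Markov
chain sampler. \emph{Ann. Appl. Probab.} 10 (2000), 726--752.
\bibitem{GW} M.~X. Goemans and D.~P. Williamson. Improved approximation algorithms for
maximum cut and satisfiability problems using semidefinite programming. \emph{J. ACM}
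42 (1995), 1115--1145.
\bibitem{GL} P. Gr\"unwald and J. Langford. Suboptimal behavior of Bayes and MDL in
classification under misspecification. \emph{Machine Learning} 66 (2007), 119--149.
\bibitem{HS} H. Helson and G. Szeg\H{o}. A problem in prediction theory. \emph{Ann. Mat.
Pura Appl.} 51 (1960), 107--138.
\bibitem{KO} G. Kindler and R. O'Donnell. Gaussian noise sensitivity and Fourier tails.
\emph{Proc. 27th IEEE Conference on Computational Complexity} (2012).
\bibitem{KV} B.~J.~K. Kleijn and A.~W. van der Vaart. Misspecification in
infinite-dimensional Bayesian statistics. \emph{Ann. Statist.} 34 (2006), 837--877.
\bibitem{KR} A.~N. Kolmogorov and Yu.~A. Rozanov. On strong mixing conditions for
stationary Gaussian processes. \emph{Theory Probab. Appl.} 5 (1960), 204--208.
\bibitem{MMN} K. McGoff, S. Mukherjee and A.~B. Nobel. Gibbs posterior convergence and
the thermodynamic formalism. \emph{Ann. Appl. Probab.} 32 (2022), 461--496.
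\bibitem{Mildner} T. Mildner. Asymptotics of Gibbs posterior measures on
infinite-dimensional hypothesis spaces. arXiv:2611.23214 (2026).
\bibitem{ND} A. Nobel and A. Dembo. A note on uniform laws of averages for dependent
processes. \emph{Statist. Probab. Lett.} 17 (1993), 169--172.
\bibitem{Shalizi} C.~R. Shalizi. Dynamics of Bayesian updating with dependent data and
misspecified models. \emph{Electron. J. Statist.} 3 (2009), 1039--1074.
arXiv:0901.1342.
\bibitem{Shields} P.~C. Shields. \emph{The Ergodic Theory of Discrete Sample Paths}.
American Mathematical Society, 1996.
\end{thebibliography}

\end{document}
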